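# Near-Optimal Dynamic Appointments for Every Lead Time: An Approximation Scheme for Independent Durations and Fixed Cost Rates

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A single agent serves $n$ customers in a fixed order and must notify each one a lead time $T$ before that customer arrives. The objective is an expected weighted sum of waiting time, idle time, and overtime. We give a polynomial-time approximation scheme for this problem when the durations are independent, with arbitrary distributions on $\{1,\dots,H\}$, and the cost rates are fixed, with positive rates for waiting and idling. For every fixed $\varepsilon>0$ and every integer lead time, it runs in time polynomial in $n$, $H$, and $T$. Its policy costs at most $1+\varepsilon$ times as much as the best fully adaptive policy, and never more than the best static schedule. The proof runs an optimal policy on partly resampled durations, which allows appointments to be planned in blocks and remembered only coarsely. We also show that the warning-time schedules of Cheng, Chandrasekher, and Walrand can cost $\Omega(n)$ times the static optimum, which answers their open question in the negative.**

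## I. Introduction

An agent who can watch the day unfold does not have to fix every appointment in the morning. It can tell each customer when to come, provided that it gives enough notice. With no notice, each customer is called as the previous job ends, and there is no waiting or idling. With a full day of notice, the schedule is static. Between these extremes, many customers may already be on their way, and the right moment to call the next one depends on all of their arrival times.

Cheng, Chandrasekher, and Walrand [4] introduced this model. They tie each notification to the start of an earlier job and tune the offsets by stochastic gradient descent. They prove that their schedules can match or beat static ones when durations are independent, overtime is free, and the lead time is at most a certain quantile of the individual durations. They ask whether an advantage can be proved for all lead times. We address the stronger question of whether the *best possible* dynamic policy can be approximated for all lead times.

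### A. Our Contribution

We prove two results.

1) **An approximation scheme (Theorem 1).** For independent integer durations given by histograms and fixed cost rates, we compute in polynomial time a policy within $1+\varepsilon$ of the best nonanticipating policy. It is never worse than the static optimum. The distributions may differ between jobs and may have any shape. The degree of the polynomial does not depend on $T$.

2) **A limit of warning times (Theorem 2).** There are instances on which every schedule of the form proposed in [4] costs $\Omega(n)$ times the static optimum.

There are three obstacles to the first result. The exact dynamic program has one state variable for each outstanding customer. The problem lacks the convexity of the static case, since the average of two notification policies need not be a policy. Finally, the optimum can be tiny compared with the length of the day, so a coarse time grid does not give a relative guarantee.

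We show that the agent can remember its outstanding appointments as a step function with a number of steps that depends only on $\varepsilon$ and the cost rates. It can also ignore small fluctuations in the durations. A little extra idle time compensates for both simplifications, and we charge this idle time to costs that the optimal policy already pays.

### B. Related Work

The static problem with a fixed order is well understood. Denton and Gupta [5] treat it as a stochastic linear program, and [4] solves it from samples. Begen and Queyranne [1] solve it exactly for independent integer durations, in time polynomial in $n$ and $H$. We use their input model and, in a subroutine, the submodularity that they identified.

Mahes, Mandjes, Boon, and Taylor [12] use dynamic programming to set the next appointment whenever a customer arrives. Only one appointment is outstanding in their model, and there is no minimum notice. Mahes, Mandjes, and Boon [11] recompute the schedule periodically and evaluate the gain numerically. We know of no earlier approximation scheme for notification with an arbitrary lead time.

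Lost-sales inventory control has a similar list of outstanding commitments. Known results include a 2-approximation [9], an additive scheme for fixed lead times [3], asymptotic optimality of constant orders for long lead times [7], and a $\sqrt2$ guarantee for Poisson demand [8]. In those models, demand is revealed on a clock that the controller does not affect. Here, postponing a customer also postpones information.

We borrow from [9] the practice of charging a decision for its consequences when it is made. Replacing an adaptive policy by one that acts in blocks is an idea of Bhalgat, Goel, and Khanna [2], developed further in [10] and [6].

### C. Paper Organization

Section II defines the problem, states the main theorem, and proves the lower bound for warning times. Section III gives the algorithm. Section IV proves its guarantee and extends it, with an additive error, to sampled real-valued durations.

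## II. Dynamic Appointment Scheduling

There are $n\ge2$ jobs with independent durations $X_j\in\{1,\dots,H\}$, whose distributions are given. The lead time $T$ and the end $d$ of the regular day are nonnegative integers. Customer 1 arrives at $R_1=0$. Customer $j\ge2$ is irrevocably notified at a time $R_j-T\ge -T$ and arrives at $R_j$. The start and completion times are

$$S_1=0,\qquad S_j=\max(R_j,Y_{j-1}),\qquad Y_j=S_j+X_j .$$

For rates $\alpha,\beta>0$ and $\gamma\ge0$, the total waiting time, idle time, and cost are

$$W=\sum_j(S_j-R_j),\qquad I=Y_n-\sum_jX_j,\qquad C=\alpha W+\beta I+\gamma(Y_n-d)^+ .$$

The agent observes completions as they occur. Formally, a deterministic *policy* maps each $x\in\{1,\dots,H\}^n$ to arrival times, subject to the following condition.

> **(N)** If $x$ and $x'$ agree in all coordinates below $k$, then the two runs have the same $S_k$ and make the same notifications at all times before $S_k+\min(x_k,x'_k)$.

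In particular, $R_j$ depends only on $x_1,\dots,x_{j-1}$. Policies may also be randomized and may use non-integer times. Let $OPT$ be the infimum of $\mathbb E[C]$ over all policies, and $OPT_{static}$ the infimum over constant ones. Define

$$L=n(H+T),\qquad \rho=(\beta+\gamma)\max(2/\alpha,\,1/\beta)\ \ge1 .$$

**Theorem 1.** *For every instance above and every $\varepsilon\in(0,1]$, one can compute with $L^{O((\rho/\varepsilon)^3)}$ arithmetic operations a deterministic policy such that*

$$\mathbb E[C]\le\min\{OPT_{static},\ (1+\varepsilon)\,OPT\}.$$

### A. Properties

Call a policy *regular* if it is deterministic and integer-valued and satisfies $R_{j-1}\le R_j\le Y_{j-1}+T$ on every input. A regular policy has $Y_n\le L$.

**Lemma II.1.** *Some regular policy attains $OPT$. Some static schedule with entries in $\{0,\dots,L\}$ attains $OPT_{static}$.*

*Proof.* Take any policy and fix its random seed at a value whose cost is no worse than average. Replacing $R_j$ by $\max_{i\le j}R_i$ preserves the start times and does not increase waiting.

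Next replace every $R_j$ by $\lfloor R_j+U\rfloor$, for a single $U$ uniform on $[0,1)$. Each start and completion time is rounded in the same way. Hence (N) and the expected cost are preserved, and we may fix a value of $U$ that is no worse than average.

If $R_j-T>Y_{j-1}$, nobody is present or outstanding between these two times, and nothing is learned. Cutting out this interval preserves waiting times and decreases $Y_n$. The result is regular, and there are finitely many regular policies.

For a static schedule, round as above and then replace $R_j$ by $\min(R_j,(j-1)H)$. No completion time increases. Since now $Y_{j-1}\le(j-1)H$, a customer whose appointment was changed does not wait. □

The *warning-time schedules* of [4] have the form

$$R_j=S_{K(j)}+\min(X_{K(j)},w_j)+T,\qquad 1\le K(j)<j,$$

with $w_j\ge-T$ if $K(j)=1$ and $w_j\ge0$ otherwise. When a job ends early, it releases all of its pending notifications at once. This prevents any guarantee like Theorem 1 for this class.

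**Theorem 2.** *Fix the cost rates. For all large $n$, there is an instance with $OPT_{static}\le\beta$ on which every warning-time schedule has expected cost $\Omega(n)$.*

*Proof.* Let $N=n-1$, $T=N+1$, and $d=2N+1$. Job 1 is short ($X_1=1$) with probability $1/N$ and long ($X_1=N+1$) otherwise. All other jobs have duration 1. The static schedule $R_j=N+j-1$ for $j\ge2$ has expected cost $\beta$.

Suppose at least $N/2$ customers have $K(j)\ge2$. When job 1 is long, they arrive no earlier than $2N+2$, so $I\ge N/2$.

Otherwise, more than $N/2$ customers have $K(j)=1$. Either $g\ge N/4$ of them have $w_j\le1$, or $g\ge N/4$ of them have $w_j>1$. In the first case they all arrive by $N+2$, and when job 1 is long none can start before $N+1$. In the second case they all arrive at $N+2$ when job 1 is short. In both cases $W\ge(g-1)(g-2)/2$ with probability at least $1/N$. □

## III. A Dynamic Program for Notification Times

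Fix an integer $q\ge48$. Let $\mu_j$ be a median of $X_j$ that has positive probability. The *profile* of a list of times $(r_j)$, indexed by consecutive customers, is the sequence $r_j-\sum_{i<j}\mu_i$. Its *pieces* are its maximal constant runs. Its *variation* is $\sum_j|r_{j+1}-r_j-\mu_j|$.

To *book* a customer is to commit to an arrival time at least $T$ in the future. The notification itself can then be sent exactly $T$ before that time.

### A. The Ledger and Its Plans

The algorithm does not remember exact appointments. For each booked customer it keeps a *recorded arrival* $r_j\ge R_j$, which it may raise later. It watches a pessimistic copy of the queue, the *ledger*, that uses the recorded arrivals and the true durations:

$$\hat S_1=r_1=0,\qquad \hat S_j=\max(r_j,\hat Y_{j-1}),\qquad \hat Y_j=\hat S_j+X_j .$$

Since $Y_j\le\hat Y_j$, the ledger can be followed in real time.

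A *state* is a tuple $(t,k,m,\hat S_k,r_{k+1},\dots,r_m)$. Here $t$ is the time, customers $1,\dots,m$ are booked, and $k$ is the first job unfinished in the ledger. If $k=m+1$, the ledger is *empty* and the state is just $(t,k,m)$. Initially $t=-T$ and $k=m=1$. The process stops when $m=n$.

In each state, the algorithm chooses a *plan*, which has three parts.

1) New values of $r_{k+1},\dots,r_m$, no smaller than the old ones.

2) An index $m'>m$, values $r_{m+1},\dots,r_{m'}$, and a tolerance $\delta$, such that
$$\ell_j:=\max\Big(t+T,\ \max_{m<i\le j}r_i-\delta\Big)\le r_j\qquad(m<j\le m').$$

3) A threshold $\eta$, a budget $\theta$, and an index $k'\in[k,m]$.

The chosen $r_j,\delta,\eta,\theta$ must be integers in $[0,4L]$, and the profile of $r_{k+1},\dots,r_{m'}$ must have at most $3q^3$ pieces. If the ledger is empty, we require $m'=m+1$ and omit parts 1 and 3.

Along with the plan, the algorithm chooses integer appointments $a_j\in[\ell_j,r_j]$. Their profile may have any number of pieces. At time $\ell_j-T$, customer $j$ is booked with $R_j=a_j$.

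The plan ends as soon as customer $m'$ is booked, unless it is *interrupted* first. At each integer time after $t$, before that time's bookings, it is interrupted if either of the following occurs in the ledger:

- a job $i$ has been in service for exactly $\mu_i+\eta$ and is unfinished;
- a job $i$ completes, and either $i=k'$ or $\sum_{l=k}^{i}|X_l-\mu_l|>\theta$.

When the plan ends, the entries of unbooked customers are discarded, which gives the next state. Since $k'\le m$, a plan never continues past the completion of job $m$ in a nonempty ledger.

We now assign a charge to the plan. Let $Y^\circ_m$ be the ledger completion time of job $m$ computed from the values in part 1, or $t$ if the ledger is empty. For $m<j\le m'$, let $Y^\circ_j=\max(Y^\circ_{j-1},a_j)+X_j$. If $J$ is the last booked customer when the plan ends, its *charge* is

$$\alpha\sum_{j=m+1}^{J}(Y^\circ_{j-1}-a_j)^+ +\mathbf 1\{J=n\}\,\varphi(Y^\circ_n),$$

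where $\varphi(y)=\beta\big(y-\sum_i\mathbb E[X_i]\big)+\gamma(y-d)^+$.

### B. Solving the Program

A *strategy* chooses plans and appointments using the history of the ledger and independent randomness. Let $F$ be the least expected total charge of a strategy.

**Lemma III.1.** *A deterministic strategy attaining $F$ can be computed with $L^{O(q^3)}$ operations. The resulting policy satisfies $\mathbb E[C]\le F\le OPT_{static}$.*

*Proof.* Given a strategy's history, the durations of the unfinished jobs are independent and have their original laws, except that in a nonempty ledger $X_k$ is conditioned on $X_k>t-\hat S_k$. So the expected charge and the law of the next state depend only on the current state and the choices made in it. Each plan increases $t$ or $m$ and decreases neither. Backward induction therefore finds an optimal strategy.

Ledger times are at most $5L$. A profile is specified by the positions and values of its pieces, so there are $L^{O(q^3)}$ states and plans. Fix one of each. A forward recursion over jobs $k,\dots,m$ gives the law of the next state and the joint law of $(J,Y^\circ_m)$ in polynomial time. It only has to track the ledger time, the budget used, and when the plan ended.

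Neither law depends on $a=(a_j)$, so $a$ should minimize the expected charge of this plan alone. That expectation can be evaluated by continuing the recursion through $Y^\circ_{m+1},\dots,Y^\circ_{m'}$.

A maximum of nondecreasing functions of single coordinates is submodular. Both $\max(Y^\circ_{j-1},a_j)$ and $\varphi(Y^\circ_n)$ have this form, and $(Y^\circ_{j-1}-a_j)^+=\max(Y^\circ_{j-1},a_j)-a_j$. Hence the expected charge is submodular in $a$. Encoding $a$ as $\{(j,v):\ell_j<v\le a_j\}$ turns its range into a family of sets closed under union and intersection. A submodular function on such a family can be minimized with a number of operations and evaluations polynomial in the size of the ground set [14].

The true completion times satisfy $Y_j\le Y^\circ_j$ for $m\le j\le J$, so $\mathbb E[C]\le F$.

Finally, consider the initial plan with $m'=n$, $r_j=L+\sum_{i<j}\mu_i$, and $\delta=2L$. It books everyone at time $-T$ and permits every integer schedule with entries in $[0,L]$. Its expected charge is the expected cost of that schedule. Lemma II.1 gives $F\le OPT_{static}$. □

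## IV. Approximation of the Optimum

It remains to exhibit one strategy whose expected charge is close to $OPT$. This strategy is used only in the analysis.

Fix a regular optimal policy, and write $R^*_j(x)$ and $Y^*_j(x)$ for its times on input $x$. The strategy builds a second duration vector $\tilde X$ with the same law as $X$. We call the run of the optimal policy on $\tilde X$ the *shadow* and mark its quantities with tildes. Each customer will be booked at the shadow's arrival time plus a shift. The small fluctuations of $\tilde X$ are drawn in advance, so the shadow's decisions can be predicted for many customers at a time.

### A. The Shadow Strategy

**Lemma IV.1** (Rounding)**.** *Let an integer list have variation at most $\sigma$, and let $\delta=\lfloor\sigma/q^3\rfloor$. Its entries can be raised by at most $\delta$ each so that the profile has at most $q^3$ pieces and the variation does not increase. The variation of any prefix increases by at most $\delta$.*

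*Proof.* From left to right, cut the profile into maximal intervals on which its values differ by at most $\delta$. Replace each value by the maximum on its interval.

Every interval but the last, together with the next entry, contributes at least $\delta+1>\sigma/q^3$ to the variation. So there are at most $q^3$ intervals. Their maxima form a subsequence of the old profile, so the variation does not increase. In a prefix, only the last maximum can come from outside the prefix, and it is within $\delta$ of the prefix's last old value. □

The strategy divides time into rounds, rounds into stages, and stages into plans.

**Rounds.** The *batch* of a round is the set of booked customers who are unfinished in the ledger when the round begins. If the batch is nonempty, the round ends when its last job completes in the ledger. If it is empty, the round consists of one plan, which books one customer. In both cases, the customers booked during a round form the next batch.

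Each round has a base shift $\Delta^0$, which is 0 in the first round. At the start of a plan $p$, the list $r_{k+1},\dots,r_m$ has an *old part*, from the current batch, and a *new part*, from the next batch. The *scale* $\sigma_p$ is the maximum of the variations of these two parts and the scales of earlier plans in the round. An empty part has variation 0. Set $\delta_p=\lfloor\sigma_p/q^3\rfloor$.

**Stages.** A nonempty round is divided into consecutive stages. Suppose a stage begins with job $i_0$ first in the ledger and its first plan has scale $\sigma$. Its threshold is $\eta=\lfloor\sigma/q^2\rfloor$. For every $i\ge i_0$, draw a fresh independent $X'_i$ from the law of $X_i$ conditioned on $|X_i-\mu_i|\le\eta$.

The stage ends at the ledger completion of the first job $i$ that is last in the batch or satisfies

$$\sum_{l=i_0}^{i}|X_l-\mu_l|>\eta\quad\text{or}\quad\sum_{l=i_0}^{i}|X'_l-\mu_l|>\eta. \tag{1}$$

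For each job $i$ of the stage, define

$$\tilde X_i=\begin{cases}X'_i&\text{if }|X_i-\mu_i|\le\eta,\\ X_i&\text{otherwise,}\end{cases}\qquad\qquad \zeta_i=X_i-\tilde X_i .$$

Thus $|\zeta_i|\le2\eta$. Let $D\ge0$ be the largest sum of $\zeta_i$ over a possibly empty interval of jobs from the earlier stages of this round.

**Forecasts.** A job becomes *overdue* when it is unfinished after $\mu_i+\eta$ units of service in the ledger. An overdue job is the last of its stage. The *forecast* $f$ has $f_i=\tilde X_i$ for $i<i_0$ and $f_i=X'_i$ for $i\ge i_0$, except that $f_i$ is changed to $H$ when job $i$ becomes overdue. So a stage uses at most two forecasts. In an empty round, set $f_i=\tilde X_i$ for $i\le m$ and $f_i=\mu_i$ for $i>m$, and take $\sigma_p=\eta=D=0$.

**Plans.** The shift of plan $p$ is

$$\Delta_p=\Delta^0+2\sum_{p'\le p}\delta_{p'}+D+4\eta, \tag{2}$$

where the sum is over the plans of the current round. The plan has tolerance $\delta_p$ and is formed as follows.

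1) Apply Lemma IV.1 with $\sigma_p$ to the old part and to the new part separately.

2) Take $m'$ maximal such that $R^*_{m+1}(f),\dots,R^*_{m'}(f)$ has variation at most $\sigma_p$. In an empty round, take $m'=m+1$. Set $a_j=R^*_j(f)+\Delta_p$, and obtain $r_{m+1},\dots,r_{m'}$ from these appointments by Lemma IV.1 with $\sigma_p$.

3) Use the stage's threshold $\eta$ and the budget $\theta=\eta-\sum_{l=i_0}^{k-1}|X_l-\mu_l|$. Let $k'$ be the first index at which the batch ends or the second inequality in (1) holds.

The plan has at most $3q^3$ pieces. It is interrupted exactly when a job becomes overdue or the stage ends. If $p$ is the last plan of its round, the next base shift is $\Delta_p+\delta_p$. Within a round, $\sigma_p$, $\delta_p$, $\eta$, and $D$ are nondecreasing. The shifts $\Delta_p$ are nondecreasing throughout.

The strategy stops when customer $n$ is booked. Let $G$ be the value of $\Delta_p+\delta_p$ for its final plan. To finish defining $\tilde X$, let the current stage, if there is one, run to its end. Give all later jobs $\eta=0$ and $X'_i=\mu_i$, so that $\tilde X_i=X_i$.

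### B. Feasibility

We ignore the upper limit $4L$ on the entries of a plan until Lemma IV.5 shows that it holds. A plan is *in force* at every time from its start to its end, excluding the time of an interruption.

**Lemma IV.2.** *Every plan satisfies $\ell_j\le a_j\le r_j$, and a customer booked by plan $p$ receives $a_j=\tilde R_j+\Delta_p$. Suppose further that $p$ belongs to a nonempty round and is in force at time $u$, when job $k$ is the first unfinished job in the ledger. Then:*

*(a) $r_i\le\tilde R_i+\Delta_p$ for every customer booked before $p$;*

*(b) $\hat Y_i\le\tilde Y_i+\Delta_p-\delta_p$ for all $i\le k$;*

*(c) if $p$ books customer $j$ at time $u$, then $\tilde R_j-T\le\tilde Y_k$.*

*Proof.* We use induction over plans. The shadow quantities used at each step depend only on coordinates of $\tilde X$ that are already defined. We include in the induction the statement that, at the start of a round,

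$$r_i\le\tilde R_i+\Delta^0\ \text{ for booked } i,\qquad \hat Y_i\le\tilde Y_i+\Delta^0\ \text{ for finished } i. \tag{3}$$

This holds initially.

*Recorded arrivals.* Entries of the current batch have been raised by at most $\sum_{p'\le p}\delta_{p'}$ during the round. An entry booked by an earlier plan $p'$ of this round exceeds $\tilde R_i$ by at most $\Delta_{p'}+\delta_{p'}+\delta_{p'+1}+\dots+\delta_p$. This is at most $\Delta_p$, by (2) and $\delta_{p'}\le\delta_{p'+1}$. With (3), this proves (a).

*The ledger's lag.* The two queue recursions give

$$\hat S_{i+1}-\tilde S_{i+1}\le\max\big(\hat S_i-\tilde S_i+\zeta_i,\ r_{i+1}-\tilde R_{i+1}\big).$$

The completed jobs of the current stage satisfy neither inequality in (1), so their values $|\zeta_i|$ sum to at most $2\eta$. Hence, for $i\le k$ in the batch,

$$\hat S_i-\tilde S_i\le\Delta^0+\sum_{p'\le p}\delta_{p'}+D+2\eta\le\Delta_p-\delta_p-2\eta. \tag{4}$$

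Since $\zeta_i\le2\eta$, inequalities (3) and (4) prove (b).

*Accuracy of the forecast.* Call a duration vector $x$ *close* if $x_i=\tilde X_i$ for $i<k$ and $x_k>u-\hat S_k-2\eta$. By (N) and (4), the optimal policy makes the same notifications on all close vectors up to and including time $u-\Delta_p+\delta_p$.

The vector $\tilde X$ is close because $X_k>u-\hat S_k$. The forecast is also close. Indeed, either $f_k=H\ge X_k$, or job $k$ is not overdue, in which case $u-\hat S_k<\mu_k+\eta\le f_k+2\eta$.

If $j$ is booked at time $u=\ell_j-T$, then $a_j\le r_j\le\ell_j+\delta_p$ gives

$$R^*_j(f)-T\le u-\Delta_p+\delta_p .$$

Therefore $R^*_j(f)=\tilde R_j$. Statement (c) follows from the same inequality, $u<\hat Y_k$, and (b).

In an empty round, $R^*_{m+1}(f)=\tilde R_{m+1}$ holds because $f$ and $\tilde X$ agree in their first $m$ coordinates. In either kind of round, a customer booked by $p$ has $r_j\le\tilde R_j+\Delta_p+\delta_p$. So (3) holds again at the start of the next round.

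*Sufficient notice.* We have $a_j\le r_j$, and $a_j\ge a_i\ge r_i-\delta_p$ for $m<i\le j$. It remains to check that the first appointment of each plan is at least $T$ after the plan starts. This holds for the first plan, which starts at $-T$. Assume it holds for $p$, and let $f'$ be the next plan's forecast.

If $p$ runs to its end at time $u$, then $R^*_{m'}(f')=R^*_{m'}(f)$. This is because $f'=f$ in a nonempty round, while after an empty round the two forecasts agree below $m'$. The next appointment is thus at least $a_{m'}\ge u+T$.

If $p$ is interrupted at time $u+1$, its first unbooked customer $j$ has $R^*_j(f)-T\ge u+1-\Delta_p$. The vector $f'$ agrees with $\tilde X$ below $k$, and $f'_k$ is $\tilde X_k$ or $H$. So $f'$ is close at time $u$. It follows that $R^*_j(f')-T\ge u+1-\Delta_p$ as well. Since shifts never decrease, the next appointment is at least $u+1+T$. □

### C. Comparison with the Optimal Policy

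Let $\mathcal H_i$ be generated by $X_1,\dots,X_i$, all draws made by stages that end at or before job $i$, and the draws of index at most $i$ made by the stage containing job $i+1$. From now on, $X'_i$ and $\eta_i$ denote the draw and the threshold used in defining $\tilde X_i$. Let $\nu_i=\mathbb E|X_i-\mu_i|$.

**Lemma IV.3.** *Given $\mathcal H_{i-1}$, both $X_i$ and $\tilde X_i$ have the original law of $X_i$, and*

$$\mathbb E\big[|X'_i-\mu_i|\,\big|\,\mathcal H_{i-1}\big]\le\nu_i,\qquad \mathbb E[\zeta_i\mid\mathcal H_{i-1}]=0,\qquad \mathbb E[\zeta_i^2\mid\mathcal H_{i-1}]\le2\eta_i\nu_i .$$

*For every $(\mathcal H_i)$-stopping time $\kappa\le n$, the vector $(\tilde X_1,\dots,\tilde X_\kappa,X_{\kappa+1},\dots,X_n)$ has the law of $X$.*

*Proof.* Everything the strategy does up to the end of a stage is determined by the durations completed by then and the draws made so far. The same information determines a following empty round, if there is one, and the next threshold. Within a stage, (1) decides whether job $i-1$ is last using only indices up to $i-1$.

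Thus $\eta_i$ is $\mathcal H_{i-1}$-measurable. Given $\mathcal H_{i-1}$, the variables $X_i$ and $X'_i$ are independent, with the original and the conditioned law respectively. Conditioning on $|X_i-\mu_i|\le\eta_i$ cannot increase the mean of $|X_i-\mu_i|$, which gives the first inequality.

On the event $|X_i-\mu_i|\le\eta_i$, the two variables are independent and identically distributed. Replacing one by the other therefore preserves the law of $X_i$, and $\zeta_i$ has conditional mean zero. Its conditional second moment is at most

$$2\,\mathbb E\big[(X_i-\mu_i)^2\,\mathbf 1\{|X_i-\mu_i|\le\eta_i\}\,\big|\,\mathcal H_{i-1}\big]\le2\eta_i\nu_i.$$

Finally, the vector in the last statement is adapted, and given $\mathcal H_{i-1}$ its $i$th coordinate has the law of $X_i$. □

**Lemma IV.4.** *The shadow strategy's expected total charge is at most $OPT+(\beta+\gamma)\,\mathbb E[G]$.*

*Proof.* Fix $j\ge2$, and let $\kappa$ be the least index with $\tilde R_j-T\le\tilde Y_\kappa$. Regularity gives $\kappa\le j-1$, and (N) shows that $\kappa$ is a stopping time. Let $Z$ be the corresponding vector from Lemma IV.3. By (N),

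$$Y^*_\kappa(Z)=\tilde Y_\kappa,\qquad R^*_i(Z)=\tilde R_i\quad(i\le j).$$

Let $p$ be the plan that books $j$, and suppose its round is nonempty. Lemma IV.2(c) gives $\kappa\le k$, so $\hat Y_\kappa\le Y^*_\kappa(Z)+\Delta_p$ by part (b). The plan's values $Y^\circ_{j-1}$ and $Y^\circ_j$ are obtained from $\hat Y_\kappa$ by the queue recursion. This recursion uses the durations $X_i=Z_i$ and arrival times at most $R^*_i(Z)+\Delta_p$. Since $a_j=R^*_j(Z)+\Delta_p$, we obtain

$$(Y^\circ_{j-1}-a_j)^+\le\big(Y^*_{j-1}(Z)-R^*_j(Z)\big)^+,\qquad Y^\circ_j\le Y^*_j(Z)+G .$$

Both inequalities also hold in an empty round, where $Y^\circ_{j-1}\le a_j$.

The vector $Z$ has the law of $X$. So each customer's expected waiting charge is at most that customer's expected waiting cost under the optimal policy. For the terminal charge, take $j=n$ and use that $\varphi$ is increasing and $(\beta+\gamma)$-Lipschitz. □

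### D. Bounding the Shift

**Lemma IV.5.** *Let $Q=\max(2/\alpha,1/\beta)\,OPT$. Then $G\le3L$ always, and $\mathbb E[G]\le110\,Q/q$.*

*Proof.* Call job $j$ *inner* if $j$ and $j+1$ belong to the same batch. Summing over the inner jobs of batch $b$, define

$$V_b=\sum|\tilde R_{j+1}-\tilde R_j-\mu_j|,\qquad N_b=\sum\nu_j,\qquad A_b=\sum\big(|X_j-\mu_j|+|X'_j-\mu_j|\big).$$

Let $V,N,A$ be the totals over all batches, including the batch booked in the final round. For round $b$, let $\bar\sigma_b$ and $D_b$ be the values of the scale and of $D$ in its last plan $p$, and let $G_b=\Delta_p+\delta_p-\Delta^0$. Then $G=\sum_bG_b$. Quantities belonging to rounds or batches that do not occur are zero.

**Step 1: the optimal policy pays for $V$, $N$, and $A$.** A batch is fixed by the end of the preceding round, which involves only earlier jobs. So $\mathcal H_{j-1}$ determines the batch of $j$, whether $j$ is inner, and in that case the gap $g_j=\tilde R_{j+1}-\tilde R_j$. Since $\mu_j$ is a median, an inner job satisfies

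$$\nu_j\le\mathbb E\big[|g_j-\tilde X_j|\,\big|\,\mathcal H_{j-1}\big],\qquad |g_j-\mu_j|\le2\,\mathbb E\big[|g_j-\tilde X_j|\,\big|\,\mathcal H_{j-1}\big].$$

Moreover,

$$g_j-\tilde X_j=(\tilde S_j-\tilde R_j)-(\tilde S_{j+1}-\tilde R_{j+1})+(\tilde S_{j+1}-\tilde Y_j),$$

so $\sum_j|g_j-\tilde X_j|\le2\tilde W+\tilde I$. The right side has mean at most $Q$, because $\tilde X$ has the law of $X$. Using Lemma IV.3 for $A$, we get

$$\mathbb E[N]\le Q,\qquad \mathbb E[V]\le2Q,\qquad \mathbb E[A]\le2Q. \tag{5}$$

**Step 2: the scales.** Follow the new part of the list during round $b$. Rounding does not increase its variation. The entries appended by a plan $p$ have variation at most $\delta_p$ more than the corresponding shadow times, by Lemma IV.1.

Suppose the entry $r_i$ just before them was booked by a plan $p'$ of the same round. By Lemma IV.2,

$$r_i-\tilde R_i\in[\Delta_{p'},\Delta_p],\qquad r_{i+1}-\tilde R_{i+1}\in[\Delta_p,\Delta_p+\delta_p].$$

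So the step from $i$ to $i+1$ contributes at most $\Delta_p-\Delta_{p'}+\delta_p$ more variation than it does in the shadow. The differences of shifts telescope to at most $G_b$, and $2\sum_p\delta_p\le G_b$. Hence the new part always has variation at most $V_{b+1}+2G_b$.

The old part comes from the previous round's new part by rounding and by deleting initial entries. Its variation is therefore at most $V_b+2G_{b-1}$. Thus

$$\sum_b\bar\sigma_b\le2V+4G. \tag{6}$$

**Step 3: the tolerances.** The plans that share a forecast are consecutive, and all but the last run to their end. If $p$ is not among the last two, then customers $m+1,\dots,m'+1$ are all booked in this round under this forecast. By maximality of $m'$, their shadow times have variation greater than $\sigma_p$. Different plans use different gaps, so the scales of all such plans in round $b$ sum to at most $V_{b+1}$.

At most four plans remain in each stage. Each has scale at most the opening scale of the next stage, or $\bar\sigma_b$ if there is no next stage. Every stage except the last consists of inner jobs and ends by (1). If it opens at scale $\sigma$, it therefore contributes at least $\eta+1>\sigma/q^2$ to $A_b$. Bounding the scales in the last two stages by $\bar\sigma_b$, we find

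$$\sum_{p\text{ in round }b}\delta_p\le q^{-3}\big(V_{b+1}+4q^2A_b+8\bar\sigma_b\big).$$

By (2), $G_b\le3\sum_p\delta_p+D_b+4\bar\sigma_b/q^2$. Summing over rounds and using $q\ge48$ gives

$$G\le\frac1q\Big(V+12A+\sum_b\bar\sigma_b\Big)+\sum_bD_b. \tag{7}$$

Only inner jobs enter $D_b$, so $\sum_bD_b\le A$. Also $A\le2L$ and $V\le\tilde R_n+nH\le2L$. Now (6) and (7) give $G\le30L/48+G/12+2L$, so $G\le3L$.

**Step 4: the resampling errors.** We use the following maximal inequality [13, Prop. VII-2-3]. If $M$ is a square-integrable martingale with $M_0=0$, and $\langle M\rangle$ is the sum of the conditional variances of its increments, then

$$\mathbb E\Big[\max_i|M_i|\Big]\le3\,\mathbb E\big[\langle M\rangle^{1/2}\big].$$

Fix $b$ and let $M_i=\sum_{j\le i}\zeta_j\mathbf 1\{j\text{ is inner in batch }b\}$. The indicators are predictable by Step 1. By Lemma IV.3, $M$ is a martingale with $\langle M\rangle\le2\bar\sigma_bN_b/q^2$. Since $D_b\le2\max_i|M_i|$,

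$$\mathbb E[D_b]\le\frac{6\sqrt2}{q}\,\mathbb E\sqrt{\bar\sigma_bN_b}\le\frac5q\,\mathbb E[\bar\sigma_b+N_b].$$

Combining this with (5)–(7) yields

$$\mathbb E[G]\le\frac1q\,\mathbb E[13V+12A+5N+24G]\le\frac{55\,Q}{q}+\frac12\,\mathbb E[G].$$

Since $G$ is bounded, the claim follows. □

*Proof of Theorem 1.* Take $q=\lceil110\rho/\varepsilon\rceil$. In the shadow strategy, every chosen $r_j$ is at most $L+G\le4L$, and $\delta,\eta,\theta\le G$. Together with Lemma IV.2, this shows that all of its plans are allowed in Section III. Lemmas IV.4 and IV.5 give

$$F\le(1+110\rho/q)\,OPT\le(1+\varepsilon)\,OPT.$$

Lemma III.1 completes the proof. □

Lemma IV.4 compares waiting times customer by customer. The theorem therefore also holds with individual waiting rates $\alpha_j>0$, with $\min_j\alpha_j$ in place of $\alpha$ in the definition of $\rho$.

### E. Sampled Durations

In [4], durations are continuous and are available through samples. For bounded independent durations, Theorem 1 carries over with an additive error.

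**Corollary IV.6.** *Let the durations be independent real random variables in $(0,H]$, available through iid samples, with $H,T,d$ integers. Fix $\varepsilon$ and the cost rates. For any integer $B\ge2$, a number of samples and operations polynomial in $L$ and $B$ suffices to find, with probability at least $1-1/B$, a policy with $\mathbb E[C]\le(1+\varepsilon)OPT+1/B$.*

*Proof.* Let $1/h$ be an integer, and let $X^+$ be $X$ rounded up to multiples of $h$. A policy for $X^+$ can be run on $X$ by following the slower, rounded queue. This adds at most $\beta nh$ to its cost.

Conversely, take a policy for $X$. When facing $X^+$, draw $X_j$ from its conditional law once $X^+_j$ is observed. Simulate the policy on these draws, and delay customer $j$ by $(j-1)h$. By induction, job $i$ completes at most $ih$ later than in the simulation. So each notification can be determined in time, and nobody waits longer than in the simulation. The optimum for $X^+$ is thus at most $OPT+(\beta+\gamma)nh$.

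Estimate each law of $X^+_j$ within total variation distance $\tau/n$ by a law with full support on the grid. This succeeds with probability at least $1-1/B$ using a number of samples polynomial in $n$, $H/h$, $1/\tau$, and $B$. Apply Theorem 1 to the estimates, with $h$ as the time unit.

The computed policy and all regular policies cost at most $5L(n\alpha+\beta+\gamma)$ on every outcome. Switching between the true and estimated laws changes their expected costs by at most $\tau$ times this bound. Choosing $h$ and $\tau$ inverse-polynomially small proves the claim. □

## V. Conclusion

For independent integer durations given by histograms and fixed cost rates, the best dynamic appointment policy can be approximated to any fixed accuracy in polynomial time, whatever the lead time. The computed policy is never worse than the best static schedule, a property that warning-time schedules lack.

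The exponent of the running time is large, so the result establishes tractability and does not yet give a practical method. It remains open whether the exponent can be made independent of the cost ratios or of $\varepsilon$. Our resampling argument uses independence, a single agent, and a fixed order of jobs. We do not know whether any of these assumptions can be removed.

## References

[1] Mehmet A. Begen and Maurice Queyranne. "Appointment Scheduling with Discrete Random Durations." In: *Mathematics of Operations Research* 36.2 (2011), pp. 240–257.

[2] Anand Bhalgat, Ashish Goel, and Sanjeev Khanna. "Improved Approximation Results for Stochastic Knapsack Problems." In: *Proceedings of SODA* (2011).

[3] Wei Chen, Milind Dawande, and Ganesh Janakiraman. "Fixed-Dimensional Stochastic Dynamic Programs: An Approximation Scheme and an Inventory Application." In: *Operations Research* 62.1 (2014).

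[4] Gary Cheng, Kabir Chandrasekher, and Jean Walrand. "Static & Dynamic Appointment Scheduling with Stochastic Gradient Descent." In: *Proceedings of the American Control Conference* (2019).

[5] Brian Denton and Diwakar Gupta. "A Sequential Bounding Approach for Optimal Appointment Scheduling." In: *IIE Transactions* 35.11 (2003), pp. 1003–1016.

[6] Hao Fu, Jian Li, and Pan Xu. "A PTAS for a Class of Stochastic Dynamic Programs." In: *Proceedings of ICALP* (2018). arXiv:1805.07742.

[7] David A. Goldberg, Dmitriy A. Katz-Rogozhnikov, Yingdong Lu, Mayank Sharma, and Mark S. Squillante. "Asymptotic Optimality of Constant-Order Policies for Lost Sales Inventory Models with Large Lead Times." In: *Mathematics of Operations Research* 41.3 (2016).

[8] Ming Hu. "A Tight $\sqrt2$ Guarantee for Base Stock and a 1.6 Guarantee for $(r,Q)$ Policies in Continuous-Review Lost-Sales Inventory Systems." arXiv:2610.34576 (2026).

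[9] Retsef Levi, Ganesh Janakiraman, and Mahesh Nagarajan. "A 2-Approximation Algorithm for Stochastic Inventory Control Models with Lost Sales." In: *Mathematics of Operations Research* 33.2 (2008).

[10] Jian Li and Wen Yuan. "Stochastic Combinatorial Optimization via Poisson Approximation." In: *Proceedings of STOC* (2013). arXiv:1211.1149.

[11] Roshan Mahes, Michel Mandjes, and Marko Boon. "Adaptive Appointment Scheduling with Periodic Updates." In: *Computers & Operations Research* 161 (2024), 106437.

[12] Roshan Mahes, Michel Mandjes, Marko Boon, and Peter Taylor. "Dynamic Appointment Scheduling." arXiv:2103.09596 (2021).

[13] Jacques Neveu. *Discrete-Parameter Martingales*. North-Holland, 1975.

[14] Alexander Schrijver. "A Combinatorial Algorithm Minimizing Submodular Functions in Strongly Polynomial Time." In: *Journal of Combinatorial Theory, Series B* 80.2 (2000), pp. 346–355.
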